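# Estimating Multi-Join Aggregates over Data Streams, One Join at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dobra, Garofalakis, Gehrke, and Rastogi showed that the size of an acyclic multi-join can be estimated in one pass from small random sketches, given a lower bound on the answer and upper bounds on the self-join sizes. In this paper, we give a short, self-contained proof of their theorem, using their estimator. The key observation is that sketching a single join turns the query into a weighted query with one join fewer. In expectation, this step preserves the answer and at most triples the product of the self-join sizes. When no joins remain, that product is exactly the square of the estimator. The argument does not use acyclicity, and for $n$ joins it gives the factor $3^n$, known from later work, in place of the original $2^{2n}$.

## 1. INTRODUCTION

A stream processor sees each tuple once and can retain only a small summary of its input. Joins are hard in this setting, because matching tuples may arrive far apart and on different streams. A standard solution keeps one randomly signed counter per relation and multiplies the counters together. The main task in analyzing this estimator is to bound its variance, since the counters of joined relations share their random signs.

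**Prior Work.** Alon, Matias, and Szegedy [3] introduced these sketches for self-joins, and Alon et al. [2] applied them to binary joins. Dobra et al. [6, Theorem 3.1] obtained the multi-join theorem that we reprove. They derive it from an unbiasedness lemma and a two-sided variance lemma, the second of which assumes an acyclic join graph.

Braverman et al. [5] proved a fourth-moment bound of order $3^n$ for the sketch of a single table with $n$ attributes. Their proof groups pairs of index vectors into equivalence classes and applies Cauchy–Schwarz three times. Avron, Nguyen, and Woodruff [4] gave a corresponding variance bound for TensorSketch. Heddes et al. obtained the factor $3^n$ for acyclic joins [7] and then for arbitrary joins [8, Lemma 6]. The latter proof, as described in [8, Section 4.2], is a reduction to the TensorSketch bound. With one hash bucket their estimator is that of [6], so neither the factor $3^n$ nor the removal of acyclicity is new here. For acyclic queries, [8] also achieves polynomial dependence on $n$, with a different estimator built on the recursive sketches of Ahle et al. [1].

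Exposing one source of randomness at a time is a familiar way to bound moments. It appears in the textbook proof of Bonami's lemma [10, Chapter 9] and in analyses of Kronecker-structured random vectors [1, 9]. Whitaker et al. [11] follow a product of two squared norms through a chain of tensor sketches. Our proof applies this style of argument to the joins of a query.

**Our Contributions.** Our contribution is the proof, which is simpler in two respects.

- **ONE INDUCTION FOR BOTH MOMENTS.** We remove one join at a time and track the answer together with the product of all the self-join sizes. The only moments that we expand involve a single sign vector. There is no classification of multi-indices and no traversal of the join graph.

- **NO REDUCTION TO A TENSOR INEQUALITY.** A proof by reduction has two parts: a moment bound for a product of $n$ sign families, and a translation of the query into that setting. We need neither as a separate step. The fourth-moment bound of [5] is the special case of our lemma with two identical tables.

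Beyond these direct calculations, the proof uses only the Cauchy–Schwarz inequality, Chebyshev's inequality, and a union bound.

## 2. QUERIES AND RANDOM SIGNS

### 2.1 The Query and Stream Model

We consider queries `SELECT COUNT(*) FROM` $R_1,\dots,R_r$ `WHERE` $\mathcal E$, where $\mathcal E$ is a conjunction of $n\ge1$ equi-join constraints. Each constraint links two different relations, and aliases of one table count as different relations. We assume that each relation occurs in some constraint, so $r\le 2n$. (Any other relation merely multiplies the answer by its cardinality, which one extra counter records exactly.) This includes the queries of [6, Theorem 3.1], whose join graphs are trees.

Let $D_j$ be the finite domain of the two attributes compared by constraint $j$, with $|D_j|\ge2$. Let $S_k$ be the set of constraints that mention $R_k$. For a tuple $t$ of $R_k$ and $j\in S_k$, write $t[j]$ for the value in $t$ of the attribute mentioned by constraint $j$. The *frequency table* $f_k$ maps each $x\in\prod_{j\in S_k}D_j$ to the number of tuples $t$ of $R_k$ with $t[j]=x_j$ for all $j\in S_k$. The *self-join size* of $R_k$ is $\|f_k\|^2=\sum_x f_k(x)^2$.

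Tuples arrive once, in any order, and the data do not depend on the algorithm's random choices. As in [6, footnote 4], a counter is charged one unit of space. The *size* of a sketch is thus its number of counters plus its number of seed bits.

### 2.2 A Single Sign Vector

A *sign vector* on $D$ is a random $\xi\in\{-1,+1\}^D$ in which any four or fewer coordinates are independent and uniform. The following standard construction uses $4\lceil\log_2|D|\rceil$ seed bits. Embed $D$ in the field with $2^{\lceil\log_2|D|\rceil}$ elements, choose a uniformly random polynomial $p$ of degree at most three, and let the first bit of $p(i)$ determine $\xi(i)$. By interpolation, the values of $p$ at up to four distinct points are independent and uniform.

The next lemma is the basic calculation of [2, 3].

**LEMMA 2.1.** *For a sign vector $\xi$ on $D$ and all $a,b\in\mathbb R^D$,*

$$E[(a\cdot\xi)(b\cdot\xi)]=a\cdot b,\qquad E[(a\cdot\xi)^2(b\cdot\xi)^2]\le3\|a\|^2\|b\|^2 .$$

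**Proof.** A product of at most four coordinates of $\xi$ has mean $1$ if every index occurs an even number of times, and mean $0$ otherwise. This gives the first claim, and also

$$E[(a\cdot\xi)^4]=\sum_i a_i^4+6\sum_{i<l}a_i^2a_l^2\le3\|a\|^4 .$$

The same bound holds for $b$, and Cauchy–Schwarz gives the second claim. ∎

## 3. APPROXIMATING QUERY ANSWERS ONE JOIN AT A TIME

### 3.1 Estimating COUNT Queries

To make the induction work, we allow real table entries. A *weighted query* $f$ with $n\ge0$ joins is a list of real-valued tables $f_1,\dots,f_r$, where $f_k$ has arguments $x_{S_k}=(x_j)_{j\in S_k}$ and each $j\in\{1,\dots,n\}$ lies in exactly two of the sets $S_k$. A table with no arguments is a single real number.

Choose mutually independent sign vectors $\xi_1,\dots,\xi_n$ on $D_1,\dots,D_n$. Table 1 defines the quantities that we study.

| Symbol | Definition | Meaning |
|---|---|---|
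| $Q(f)$ | $\sum_{x\in D_1\times\dots\times D_n}\prod_{k}f_k(x_{S_k})$ | Query answer |
| $\Phi(f)$ | $\prod_{k}\lVert f_k\rVert^2$ | Product of self-join sizes |
| $X_k(f)$ | $\sum_{x_{S_k}}f_k(x_{S_k})\prod_{j\in S_k}\xi_j(x_j)$ | Counter for table $k$ |
| $X(f)$ | $\prod_{k}X_k(f)$ | Estimator |

*Table 1: Quantities attached to a weighted query.*

For frequency tables, $Q(f)$ is the answer to the COUNT query and $X(f)$ is the estimator of [6]. The counter $X_k$ is maintained in one pass: it starts at zero, and each tuple $t$ of $R_k$ adds $\prod_{j\in S_k}\xi_j(t[j])$ to it.

**Example 1:** Consider the triangle query with tables $f_1(x_1,x_3)$, $f_2(x_2,x_3)$, and $f_3(x_1,x_2)$. Summing each of the first two tables against $\xi_3$ produces tables $g_1(x_1)$ and $g_2(x_2)$. Together with $f_3$, these form a chain query with two joins. Sketching the chain with $\xi_1$ and $\xi_2$ gives the same three counters as sketching the triangle with $\xi_1,\xi_2,\xi_3$.

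Repeating this step gives both moments of the estimator.

**LEMMA 3.1.** *Every weighted query $f$ with $n$ joins satisfies*

$$E[X(f)]=Q(f),\qquad E[X(f)^2]\le3^n\,\Phi(f).$$

**Proof.** We use induction on $n$. If $n=0$, every table is a number, so $X(f)=\prod_kf_k=Q(f)$ and $X(f)^2=\Phi(f)$.

Let $n\ge1$, and number the tables so that $x_n$ is an argument of $f_1$ and $f_2$. Write $y$ and $z$ for their respective remaining arguments, and consider the vectors $a_y=f_1(y,\cdot)$ and $b_z=f_2(z,\cdot)$ in $\mathbb R^{D_n}$. Define

$$g_1(y)=a_y\cdot\xi_n,\qquad g_2(z)=b_z\cdot\xi_n,\qquad g_k=f_k\quad(k\ge3).$$

For each value of $\xi_n$, this is a weighted query $g$ with $n-1$ joins. Its counters under $\xi_1,\dots,\xi_{n-1}$ are those of $f$, since we have only carried out the sums over $x_n$ first. Hence $X(g)=X(f)$.

By Lemma 2.1,

$$E[g_1(y)g_2(z)]=\sum_{x_n}f_1(y,x_n)f_2(z,x_n)\quad\text{for all }y,z,$$

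$$E\big[\|g_1\|^2\|g_2\|^2\big]=\sum_y\sum_zE\big[(a_y\cdot\xi_n)^2(b_z\cdot\xi_n)^2\big]\le3\sum_y\sum_z\|a_y\|^2\|b_z\|^2=3\|f_1\|^2\|f_2\|^2 .$$

The tables $g_3,\dots,g_r$ are not random. The first line therefore gives $E[Q(g)]=Q(f)$, and the second gives $E[\Phi(g)]\le3\Phi(f)$.

Since $\xi_1,\dots,\xi_{n-1}$ are independent of $\xi_n$, the induction hypothesis applies to $g$ conditionally on $\xi_n$. Averaging over $\xi_n$, we obtain

$$E[X(f)]=E[Q(g)]=Q(f),\qquad E[X(f)^2]\le3^{n-1}E[\Phi(g)]\le3^n\Phi(f).\qquad∎$$

The median-of-averages method of [3] now yields the theorem. Since $3^n\le2^{2n}$, it contains Theorem 3.1 of [6].

**THEOREM 3.1.** *Consider a COUNT query with $n$ equi-joins as in Section 2.1, acyclic or not. Suppose that its answer satisfies $Q\ge L>0$ and that each $R_k$ has self-join size at most $U_k$. For $0<\epsilon\le1$ and $0<\delta\le1/2$, a one-pass sketch of size*

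$$O\!\left(\frac{3^n\big(\prod_{k=1}^rU_k\big)\log(1/\delta)}{L^2\epsilon^2}\sum_{j=1}^n\log|D_j|\right)$$

*gives an estimate $Y$ such that $|Y-Q|\le\epsilon Q$ with probability at least $1-\delta$.*

**Proof.** Put $V=3^n\prod_kU_k$. By Lemma 3.1, $E[X]=Q$ and $\mathrm{Var}(X)\le E[X^2]\le V$. Let $s_1=\lceil8V/(\epsilon^2L^2)\rceil$, and let $s_2$ be the least odd integer that is at least $2\log_2(1/\delta)$. Maintain $s_1s_2$ independent copies of $X$, average them in $s_2$ groups of $s_1$, and let $Y$ be the median of the averages.

By Chebyshev's inequality, each average differs from $Q$ by more than $\epsilon L$ with probability at most $V/(s_1\epsilon^2L^2)\le1/8$. If the median does so, then so do more than half of the averages. A union bound over the sets of more than $s_2/2$ groups gives

$$P\big[|Y-Q|>\epsilon L\big]\le2^{s_2}\,8^{-s_2/2}=2^{-s_2/2}\le\delta .$$

As $L\le Q$, this proves the accuracy claim.

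Each copy stores $r\le2n$ counters and $4\sum_j\lceil\log_2|D_j|\rceil$ seed bits, so it has size $O(\sum_j\log|D_j|)$. Finally, $L^2\le Q^2\le E[X^2]\le V$, so rounding costs only a constant factor and $s_1s_2=O(V\log(1/\delta)/(\epsilon^2L^2))$. ∎

To measure the sketch entirely in bits, note that $X_k$ is an integer of absolute value at most $|R_k|$. The counters then take $O(\sum_k\log(2+|R_k|))$ bits per copy.

The constant $3$ in Lemma 3.1 cannot be lowered for any join graph, as the all-ones example of [5] shows. If every table entry is $1$ and every domain has size $d$, then $\Phi=d^{2n}$ and $X=\prod_j(\sum_i\xi_j(i))^2$. Hence $E[X^2]=(3d^2-2d)^n=(3-2/d)^n\,\Phi$.

### 3.2 Estimating SUM Queries

Because Lemma 3.1 allows real entries, it also covers the sum of a numeric attribute $B$ of $R_1$ over the join. Let $f_1(x)$ be the total of $B$ over the tuples of $R_1$ that match $x$, and leave the other tables unchanged. Then $Q(f)$ is the required sum, and each tuple $t$ of $R_1$ adds $t[B]\prod_{j\in S_1}\xi_j(t[j])$ to its counter. If $|Q(f)|\ge L>0$ and $\|f_k\|^2\le U_k$ for all $k$, the proof of Theorem 3.1 gives error at most $\epsilon|Q(f)|$, with the same confidence and the same sketch size.

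## 4. CONCLUSIONS

The multi-join theorem of Dobra et al. follows from the binary-join calculation, applied once to each join. The quantity to track is the product of the self-join sizes, which at most triples in expectation at each step and ends as the square of the estimator. The argument bypasses the finer two-sided variance estimate of [6, Lemma 3.2]. That estimate is also used there for sketch partitioning, which we have not treated.
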